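# Convergence to Nonisolated Fixed Points by Contraction of the Residual

Claude

*Autonomous unpublished manuscript*

**Summary.** Meyn (1983) proved local convergence of a stationary iteration in $R^n$ near a manifold of fixed points. He assumes a continuously differentiable iteration function, a continuous nearest point map, and a derivative at one fixed point which contracts the orthogonal complement of its fixed space, this complement containing the normals at that point. We give a short, self-contained proof by showing that a constant matrix multiple of the residual shrinks at every step. No manifold structure is used, and the same proof allows the contraction hypothesis to be weakened to a bound on a spectral radius.

Meyn's convergence theorems for the Kaczmarz-Newton method and related schemes follow under his assumptions, without appeal to the linear theory.

*Subject Classifications:* AMS(MOS) 65H10.

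## 1. Introduction

Consider the iteration

$$x^{k+1}=G(x^k) \tag{1.1}$$

for a continuous map $G$ from an open set $D\subset R^n$ into $R^n$. Let $u^0$ be a fixed point and $A=G'(u^0)$. The Perron-Ostrowski theorem [7, 10.1.3] gives local convergence when $\rho(A)<1$, which cannot happen if a smooth curve of fixed points passes through $u^0$. For affine $G$, convergence from every starting vector is equivalent to the condition of Tanabe [10]

$$\rho(A|_{\mathrm{Im}(I-A)})<1. \tag{1.2}$$

For nonlinear $G$ with a manifold $E$ of fixed points, a sufficient condition is due to Meyn [6, Th. 2.2]. It is restated as Theorem 2.2 below.

Meyn shows that each step reduces the distance to $E$, an approach still in use (e.g. [5]). He linearizes at the nearest fixed point $u(x)$, so the hypotheses at $u^0$ have to be carried over to all nearby fixed points [6, (2.3)]. The continuity of $G'$ invoked for this is not enough by itself, as an example in Sect. 2 shows. The directions of $x-u(x)$ must also be controlled. For smooth $E$ this comes from the continuity of the normal spaces, and otherwise from the theory of sets of positive reach [3]. A separate lemma on the two sequences $\{x^k\}$ and $\{u(x^k)\}$ then yields convergence.

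For evolution equations with a $C^1$-manifold of equilibria, the corresponding statement under a spectral condition is a folk theorem. It is proved by centre manifolds or, as by Prüss, Simonett and Zacher [8], by a spectral splitting and a change of coordinates that flattens the manifold.

The proof below follows the residual instead of the distance. Every point near $u^0$ differs from some fixed point by a vector in one and the same subspace. Two expansions about that fixed point show that the residual contracts, and a geometric series finishes the argument. Meyn's text is also short, and the saving lies less in lines than in what has to be controlled. We need one derivative, one subspace and one sequence, and no normal spaces at other points, charts or spectral splitting. The argument also works under (1.2), which removes a restriction that Meyn pointed out in his theorem.

The tools are not new. The auxiliary function in Lemma 2.1 is that of Asplund [2], and perturbing a strict minimum by a linear term is a standard device. Comparison with an equilibrium along a fixed transversal underlies the coordinates of [8]. The final summation is the one for iterated contractions in Ortega and Rheinboldt [7, Sect. 12.3], and linear decrease of residuals is familiar for averaged operators under an error bound [11]. What is offered here is their combination into a proof of Meyn's theorem.

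Section 2 contains this proof, and Sects. 3 and 4 treat Meyn's applications. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $A^*$ for the transpose, $\rho$ for the spectral radius, and $N(x,\varepsilon)$ for the open ball of radius $\varepsilon$ about $x$.

## 2. Convergence of the Iteration near a Set of Fixed Points

Let $E\subset R^n$ be a set whose points in $D$ are fixed points of $G$, and let $u^0\in E\cap D$. As in [6], we assume that each $x\in D$ has a nearest point $u(x)$ in $E$ and that $x\mapsto u(x)$ is continuous. The set $E$ need not be a manifold, and $D$ may be shrunk about $u^0$ at will.

Differentiability is used only in the form

$$G(y)-v=A(y-v)+o(\|y-v\|)\qquad (y,v\to u^0,\ v\in E). \tag{2.1}$$

By the mean value inequality, this holds with $A=G'(u^0)$ if $G'$ exists near $u^0$ and is continuous at $u^0$. In particular it holds for continuously differentiable $G$.

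**Lemma 2.1.** *Let $V$ be a subspace containing $x-u^0$ for every $x\in D$ with $u(x)=u^0$. Then to each $x$ near $u^0$ one can assign a point $p(x)\in E$ such that $x-p(x)\in V$, and $p(x)\to u^0$ as $x\to u^0$.*

*Proof.* Take $u^0=0$. For $z\in D$, the nearest point $u(z)$ maximizes $(z,v)-\frac12\|v\|^2$ over $v\in E$. Call the maximum $\varphi(z)$. Then

$$(z'-z,u(z))\le\varphi(z')-\varphi(z)\le(z'-z,u(z')),$$

so $\nabla\varphi=u$ by the continuity of $u$. The choice $v=0$ shows that $\varphi\ge0=\varphi(0)$. Any zero $z$ of $\varphi$ is therefore a minimum point, whence $u(z)=0$ and $z\in V$.

Let $B\subset D$ be a closed ball about $0$ in the space $V^\perp$. We have just seen that $0$ is the only zero of $\varphi$ in $B$. Let $z_x$ minimize $\varphi(z)-(x,z)$ over $B$. As $x\to0$ we have $\varphi(z_x)\le(x,z_x)\to0$, so $z_x\to0$ by compactness. For small $x$ the minimum is thus interior to $B$ in $V^\perp$, and the gradient $u(z_x)-x$ is orthogonal to $V^\perp$. Put $p(x)=u(z_x)$. □

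**Theorem 2.2** (Meyn). *Let* (2.1) *hold, put $V=\mathrm{Im}(I-A)^*=(\mathrm{Ker}(I-A))^\perp$, and assume*

$$\|A|_V\|=\beta<1, \tag{2.2}$$

$$x-u^0\in V\quad\text{for every }x\in D\text{ with }u(x)=u^0. \tag{2.3}$$

*Given $\varepsilon>0$ and $\alpha\in(\beta,1)$, there is a $\delta>0$ such that for every $x^0\in N(u^0,\delta)$ the iterates* (1.1) *are defined, stay in $N(u^0,\varepsilon)$, and converge to a point $u^*\in E\cap N(u^0,\varepsilon)$. Moreover, $\|x^k-u^*\|=O(\alpha^k)$.*

*Proof.* Let $P$ be the orthogonal projector onto $V$. The matrix $T=I-AP$ is invertible because $\|AP\|=\beta<1$, and $TP=(I-A)P=I-A$. For the scaled residual $r(y)=T^{-1}(y-G(y))$, relation (2.1) therefore reads

$$r(y)=P(y-v)+o(\|y-v\|).$$

Let $x\to u^0$, and take $v=p(x)$ from Lemma 2.1, so that $h=x-v\in V$. Inserting first $y=x$ and then $y=G(x)=v+Ah+o(\|h\|)$ gives

$$r(x)=h+o(\|h\|),\qquad r(G(x))=PAh+o(\|h\|).$$

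Since $\|PAh\|\le\beta\|h\|$, we can decrease $\varepsilon$ so that

$$\|r(G(x))\|\le\alpha\|r(x)\|,\qquad \|x-p(x)\|\le2\|r(x)\|\qquad\text{for }x\in N(u^0,\varepsilon). \tag{2.4}$$

As $r$ is continuous and $r(u^0)=0$, every $x^0$ close enough to $u^0$ satisfies

$$\|x^0-u^0\|+\frac{\|T\|\,\|r(x^0)\|}{1-\alpha}<\varepsilon .$$

The steps of the iteration are $x^{k+1}-x^k=-Tr(x^k)$. By induction, $x^k\in N(u^0,\varepsilon)$ and $\|r(x^k)\|\le\alpha^k\|r(x^0)\|$ for all $k$. Summing the steps, we obtain a limit $u^*\in N(u^0,\varepsilon)$ with $\|x^k-u^*\|=O(\alpha^k)$. Finally $r(u^*)=0$, so $u^*=p(u^*)\in E$ by (2.4). □

This completes the proof of Meyn's theorem. The rest of the section concerns its hypotheses and the rate.

**Corollary 2.3.** *Theorem 2.2 remains true if* (2.2) *is replaced by the weaker condition $\beta:=\rho(A|_{\mathrm{Im}(I-A)})<1$.*

*Proof.* The matrix $I-A$ maps $V$ bijectively onto $\mathrm{Im}(I-A)$, and $(I-A)PA=A(I-A)$. Hence $PA|_V$ is similar to $A|_{\mathrm{Im}(I-A)}$. Since $PA$ maps into $V$, it follows that $\beta=\rho(PA)=\rho(AP)$. In particular, (2.2) implies the new condition.

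Under the new condition $T$ is still invertible. Every matrix has operator norm arbitrarily close to its spectral radius for a suitable vector norm [7, 2.2.8], so there is a norm in which $PA$ has operator norm less than $\alpha$. The preceding proof applies in this norm. □

For $E=\{u^0\}$ and nonsingular $I-A$, the corollary is the Perron-Ostrowski theorem for continuous $G$. For affine $G$, it gives the sufficiency of (1.2).

Nearest points and (2.3) enter only through the conclusion of Lemma 2.1. If $E$ is near $u^0$ a $C^1$-manifold with tangent space $V^\perp$ at $u^0$, that conclusion also follows from the inverse function theorem for $(v,h)\mapsto v+h$ on $E\times V$. Nearest points are then not needed at all.

Meyn also bounds the convergence factor in terms of the derivative at the limit. Suppose that (2.1) holds at $u^*$ as well, with a matrix $A_*$. Put $s^k=x^{k+1}-x^k$ and $w^k=(A_*-I)(x^k-p(x^k))$. By (2.4), $x^k-p(x^k)=O(\|s^k\|)$. Expanding twice about $p(x^k)\to u^*$ gives $s^k=w^k+o(\|s^k\|)$ and $s^{k+1}=A_*w^k+o(\|s^k\|)$. Norms adapted to $A_*$ on $\mathrm{Im}(I-A_*)$ then yield

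$$\limsup_{k\to\infty}\|x^k-u^*\|^{1/k}\le\rho(A_*|_{\mathrm{Im}(I-A_*)}).$$

Two examples in the plane, with $u^0=0$, explain the standing assumptions.

(a) Continuity of $u(x)$ cannot be replaced by continuity of $G'(u(x))$. On the unit disc let $G$ rotate $x$ about $0$ through the angle $\|x\|^2\sin^2(1/\|x\|)$, with $G(0)=0$. This is a $C^1$-map. Its fixed point set $E$ consists of $0$ and the circles of radii $1/(j\pi)$, $j\ge1$, and $G'=I$ on $E$. Only $x=0$ has $0$ as a nearest point, so (2.2) and (2.3) hold with $V=\{0\}$. Yet no orbit starting outside $E$ converges.

(b) The phrase "continuously differentiable in $E$" in [6] has to include a uniform expansion such as (2.1), and one is used in [6, (2.4)]. Let

$$G(s,t)=\Big(s,\,-\frac{2s^2t|t|}{s^4+t^2}\Big),\qquad G(0,0)=0.$$

Here $E$ is the $s$-axis, $G$ has the derivative $\mathrm{diag}(1,0)$ at every point of $E$, and (2.2) and (2.3) hold. But the points $(s,\pm s^2)$ form cycles of period two arbitrarily near $0$.

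## 3. Convergence of the Kaczmarz-Newton Method

Let $F=(f_1,\dots,f_m):D\to R^m$ be continuously differentiable, let $E$ be its zero set, and put $J=F'(u^0)$ for some $u^0\in E$. We keep the assumption on $u(x)$ from Sect. 2. Following [6], we also suppose that $\nabla f_i(u^0)\ne0$ for all $i$ and that

$$x-u^0\in\mathrm{Im}\,J^*\quad\text{for every }x\in D\text{ with }u(x)=u^0. \tag{3.1}$$

The method, which goes back to Tompkins [12], is (1.1) with

$$G=g_m\circ\dots\circ g_1,\qquad g_i(y)=y-\omega f_i(y)\|\nabla f_i(y)\|^{-2}\nabla f_i(y). \tag{3.2}$$

The unrelaxed method has $\omega=1$. These maps need not be differentiable off $E$, but (2.1) is easily checked.

**Lemma 3.1.** *If $M$ is a continuous $n\times m$ matrix function near $u^0$, then $y\mapsto y-M(y)F(y)$ satisfies* (2.1) *with the matrix $I-M(u^0)J$. A composition of maps satisfying* (2.1) *satisfies it with the product of their matrices.*

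*Proof.* For $v\in E$ we have $F(y)=F(y)-F(v)=J(y-v)+o(\|y-v\|)$, which gives the first assertion. The second follows by substituting one expansion into the next, with the same $v$. □

**Theorem 3.2** ([6, Ths. 3.2 and 4.1(a)]). *Under the assumptions of this section and for $0<\omega<2$, the iteration defined by* (3.2) *converges to a zero of $F$ from every starting vector sufficiently near $u^0$. The limit lies in any prescribed neighbourhood of $u^0$ if the starting vector is close enough.*

*Proof.* Let $a_i=\nabla f_i(u^0)/\|\nabla f_i(u^0)\|$. By Lemma 3.1, relation (2.1) holds with $A=A_m\cdots A_1$, where $A_i=I-\omega a_ia_i^*$. As in the linear method (cf. Tanabe [9]),

$$\|A_ih\|^2=\|h\|^2-\omega(2-\omega)(a_i,h)^2 .$$

Thus $A_i$ fixes $h$ if $(a_i,h)=0$ and shortens it otherwise. Consequently $A$ fixes the vectors of $\mathrm{Ker}\,J$ and shortens all others. This gives $V=\mathrm{Im}\,J^*$, so (3.1) is (2.3). It also gives (2.2), since the unit sphere of $V$ is compact. Theorem 2.2 applies. □

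If $F'$ has constant rank near $u^0$, then $E$ is locally a $C^1$-manifold with tangent space $\mathrm{Ker}\,J$ at $u^0$. By the remark on $C^1$-manifolds in Sect. 2, both (3.1) and the assumption on $u(x)$ can then be omitted.

## 4. Convergence of Simultaneous Methods

**Theorem 4.1** ([6, Th. 4.1(b), (c)]). *Under the assumptions of Sect. 3, the conclusion of Theorem 3.2 holds for $G(y)=y-F'(y)^*W(y)F(y)$ in each of the following cases:*

(a) *$W(y)=\mathrm{diag}(\omega_i\|\nabla f_i(y)\|^{-2})$ with $\omega_i>0$ and $\sum\omega_i<2$ (Hart and Motzkin* [4]*);*

(b) *$W(y)=\omega\|F'(y)\|^{-2}I$ with $0<\omega<2$ (Altman* [1]*).*

*Proof.* Lemma 3.1 gives (2.1) with $A=I-H$, where $H=J^*W(u^0)J$. The matrix $H$ is symmetric and positive semidefinite with kernel $\mathrm{Ker}\,J$. Its norm is at most $\sum\omega_i$ in case (a) and at most $\omega$ in case (b). Hence $V=\mathrm{Im}\,J^*$, and $A|_V$ is symmetric with eigenvalues in $(-1,1)$. Theorem 2.2 applies. □

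## References

1. Altman, M.: Connection between gradient methods and Newton's method for functionals. Bull. Acad. Polon. Sci., Sér. Math. Astr. Phys. **9**, 877–880 (1961)
2. Asplund, E.: Čebyšev sets in Hilbert space. Trans. Amer. Math. Soc. **144**, 235–240 (1969)
3. Federer, H.: Curvature measures. Trans. Amer. Math. Soc. **93**, 418–491 (1959)
4. Hart, W.L., Motzkin, T.: A composite Newton-Raphson gradient method for the solution of systems of equations. Pacific J. Math. **6**, 691–707 (1956)
5. Jiang, X.: Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035 (2026)
6. Meyn, K.-H.: Solution of underdetermined nonlinear equations by stationary iteration methods. Numer. Math. **42**, 161–172 (1983)
7. Ortega, J.M., Rheinboldt, W.C.: Iterative solution of nonlinear equations in several variables. New York: Academic Press 1970
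8. Prüss, J., Simonett, G., Zacher, R.: On convergence of solutions to equilibria for quasilinear parabolic problems. J. Differential Equations **246**, 3902–3931 (2009)
9. Tanabe, K.: Projection method for solving a singular system of linear equations and its applications. Numer. Math. **17**, 203–214 (1971)
10. Tanabe, K.: Characterization of linear stationary iterative processes for solving a singular system of linear equations. Numer. Math. **22**, 349–359 (1974)
11. Themelis, A., Patrinos, P.: SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. arXiv:1609.06955 (2016)
12. Tompkins, C.: Projection methods in calculation. Proc. Second Symp. Linear Programming, Washington D.C., pp. 425–448, 1955
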